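\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,a4wide}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{exam}[theorem]{\bf Example}
\newtheorem{lemma}[theorem]{\bf Lemma}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\H{{\mathbb H}}
\def\K{{\mathbb K}}
\def\G{{\mathbb G}}
\def\PP{{\mathbb P}}
\def\M{{\mathcal M}}
\def\OO{{\mathcal O}}
\def\lam{\lambda}
\def\Lam{\Lambda}
\def\cHom{{\mathcal H}om}
\def\cEnd{{\mathcal E}nd}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Aut}{Aut}
\newcommand{\proof}{\par{\it Proof}. \ignorespaces}
\newcommand{\eop}{\,\,\,$\blacksquare$\par\medskip}

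\title{Determination of quaternionic matrices up to real similarity\\ by their left eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Similarity by a real matrix preserves the left eigenvalues of a quaternionic matrix. In this paper, a converse is proved for generic matrices with sufficiently many left eigenvalues. For all large $n$, a generic $n\times n$ quaternionic matrix with at least $3\lceil n/2\rceil^2+9$ left eigenvalues is determined by them, up to real similarity, among all $n\times n$ quaternionic matrices, whereas one with at most $3n^2/4$ left eigenvalues is not. Both cases occur on nonempty open sets. It is also shown that, for every $n\ge3$, a generic matrix is determined up to real similarity by its left characteristic polynomial.
\end{abstract}

\section{Introduction}\label{s1}
This paper is concerned with how much of a quaternionic matrix can be recovered from its left eigenvalues. A generic complex matrix is determined up to similarity by its eigenvalues. For $A\in M_n(\H)$, the left spectrum $\Lam_l(A)$ is not a similarity invariant \cite{zhang}, but
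\[
\Lam_l(WAW^{-1})=\Lam_l(A)\quad\mbox{for every invertible real matrix } W.
\]
Ahmad and Ali \cite[Section 3]{aa} base their minimal Gerschgorin, Ostrowski and Brauer type sets on this identity: they replace $A$ by other matrices with the same left spectrum and intersect the resulting regions. This raises the question whether real similarities account for all such replacements.

The left spectrum is never empty \cite{wood}, and it is completely understood for $n=2$ \cite{hs}. De Leo and Scolarici \cite{ds} observed that nonsimilar $2\times2$ matrices can have the same left spectrum. One would expect this in every size, since real similarity classes depend on $3n^2+1$ real parameters and $n$ quaternions supply only $4n$. However, a matrix can have more than $n$ isolated left eigenvalues, as the computations of Sebek \cite{sebek} show. We prove that a generic matrix is determined almost as soon as the count of parameters allows it. Here $A$ is called \emph{generic} if its $4n^2$ real coordinates are algebraically independent over $\mathbb Q$. Almost every matrix is generic, and a generic matrix has a finite left spectrum.

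\begin{theorem}\label{main}
There are an absolute constant $n_0$ and, for each $n\ge12$, an integer $\kappa=\kappa(n)$ with
\[
\frac{3n^2+1}{4}\le\kappa\le3\left\lceil\frac n2\right\rceil^2+7
\]
such that the following holds. Let $A\in M_n(\H)$ be generic with exactly $k$ left eigenvalues, and let $\mathcal I(A):=\{B\in M_n(\H):\Lam_l(B)=\Lam_l(A)\}$.
\begin{itemize}
\item[$(a)$] If $k<\kappa$, then $\mathcal I(A)$ contains uncountably many real similarity classes.
\item[$(b)$] If $k\ge\kappa$, then $\mathcal I(A)$ consists of finitely many real similarity classes.
\item[$(c)$] If $k\ge\kappa+2$ and $n\ge n_0$, then $\mathcal I(A)=\{WAW^{-1}:W\in GL_n(\R)\}$.
\end{itemize}
\end{theorem}
For $n\ge256$, each of the conditions $k<\kappa$ and $k\ge\kappa+2$ holds on a nonempty open set (Examples \ref{few} and \ref{many}).

In the first part of the paper, we complexify the left eigenvalue problem. For $n\ge12$, we show that its Galois group is the full symmetric group, and that up to $3\lfloor n/2\rfloor^2-2$ left eigenvalues of a generic matrix can be moved independently. The method of computing the Galois group, and the uniform position arguments based on it, follow Harris \cite{harris}.

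In the second part, we recover a generic matrix of size $n\ge3$ from its left characteristic polynomial, whose invariance under real similarity is noted in \cite[Remark 3.2]{mp}. The closest result known to us is due to Reichstein and Vistoli \cite{rv}: for $r\ge3$, the polynomial $\det(x_0I+x_1A_1+\dots+x_rA_r)$ determines a general tuple of complex matrices up to finitely many similarity classes. Their theorem does not apply here, because the coefficients of the variables in our pencil are fixed and very special. We use the classical correspondence between determinantal representations and sheaves \cite{beauville}. The passage from finiteness to uniqueness, at the cost of only two more eigenvalues, rests on a lemma about permutation groups. Its proof uses a theorem of Babai \cite{babai} and the classification of finite simple groups.

Section \ref{s2} sets up the complex problem, and Section \ref{s3} studies the variation of its solutions. Section \ref{s4} treats the left characteristic polynomial. Section \ref{s5} contains the proof of Theorem \ref{main} and the examples, and Section \ref{s6} concludes. The lemma on permutation groups is proved in the Appendix.

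\section{Preliminaries}\label{s2}
{\bf Notation:} We write $\Lam_l(A):=\{\lam\in\H:Ax=\lam x\mbox{ for some }0\ne x\in\H^n\}$ and
\[
d:=3n^2+1,\qquad N:=\frac{n^2(n^2+5)}6,\qquad \K:=\overline{\mathbb Q}\subset\C .
\]
The field generated over $\K$ by the entries of $A$ is $\K(A)$. Transcendence degrees are over $\K$ unless stated otherwise.

We embed $\H$ in $M_2(\C)$ by $a+b{\bf j}\mapsto\left[\begin{smallmatrix}a&b\\-\bar b&\bar a\end{smallmatrix}\right]$. Then $M_n(\H)$ is a real form of $\M_n:=M_n(M_2(\C))=M_{2n}(\C)$. Inside $\M_n$, an element $\lam\in M_2(\C)$ stands for $\diag(\lam,\dots,\lam)$, and $T=(t_{ij})\in M_n(\C)$ stands for $(t_{ij}I_2)$. Thus $\lam T=T\lam$. The \emph{orbit} of $A\in\M_n$ is $\{TAT^{-1}:T\in GL_n(\C)\}$. Two quaternionic matrices in the same orbit are real similar, since $BT=TA$ is then equivalent to a real linear system in $T$.

\begin{definition}
Let $A\in\M_n$. Its left characteristic polynomial is $f_A(\lam):=\det(A-\lam)$, $\lam\in M_2(\C)$. A node of $A$ is a point $\lam$ at which $A-\lam$ has corank at least two. For $B\in\M_n$, let
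\[
B[\lam]:\ker(A-\lam)\to\coker(A-\lam)
\]
be the map induced by $B$. A node is simple if the corank is two and $h\mapsto h[\lam]$ is injective on $M_2(\C)$.
\end{definition}
The complex corank of a quaternionic matrix is twice its quaternionic corank. Hence \emph{the left eigenvalues of $A\in M_n(\H)$ are exactly its nodes in $\H$.}

By the implicit function theorem, a simple node is locally a holomorphic function of $A$. Its derivative in the direction $B$ is the solution $h$ of $h[\lam]=B[\lam]$. The \emph{rank} of a set of simple nodes $\lam_1,\dots,\lam_j$ is the rank of their joint derivative, that is, the rank of
\[
B\mapsto(B[\lam_1],\dots,B[\lam_j]).
\]
It is lower semicontinuous in $A$.

We call $A\in\M_n$ generic if $\trdeg\K(A)=4n^2$; this agrees with the earlier definition on $M_n(\H)$. Generic matrices are dense, and $\Aut(\C/\K)$ permutes them transitively. So a property that is invariant under these automorphisms, and holds on a nonempty open set, holds for all generic matrices. For generic $A$, the rank of $\lam_1,\dots,\lam_j$ equals $\trdeg\K(\lam_1,\dots,\lam_j)$, by the Jacobian criterion.

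Let $V:=\C^2\oplus\C^2$ and let $\G\subset\PP^5$ be the Grassmannian of two-dimensional subspaces of $V$. It is a smooth quadric of dimension four, with tautological sequence $0\to S\to V\otimes\OO\to Q\to0$. Identifying $\lam$ with its graph makes $M_2(\C)$ an affine chart of $\G$. The graph $E_A\subset V\otimes\C^n$ of $A$ gives a morphism
\[
\varphi_A:\OO^{2n}=E_A\otimes\OO\to Q^n ,
\]
which is $A-\lam$ in the chart. Its kernel at $L\in\G$ is $E_A\cap(L\otimes\C^n)$. Nodes now make sense on all of $\G$, and a node of corank two is simple exactly when $\varphi_A$ is transversal there to the maps of corank two. Also, $f_A=\det\varphi_A$ is a \emph{form of degree $n$}, that is, a section of $\OO(n)$. Its zero scheme is denoted by $X_A$. In the chart, every morphism $\OO^{r}\to Q^n$ can be written with constant matrices $B_0,B_1$ as
\begin{equation}\label{const}
B_0-\lam B_1=\varphi_AB_1+(B_0-AB_1).
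\end{equation}

We recall the following results.
\begin{itemize}
\item[(R1)] (See \cite{ott}.) All twists of $\OO$, $S$ and $Q^*$ have $H^1=H^2=H^3=0$. Moreover, $H^0(S)=H^0(Q^*)=0$, $H^0(\cEnd\,Q)=\C$, $H^1(\cEnd\,Q)=0$, $c_1(S)=c_1(Q^*)$ and $c_2(S)\ne c_2(Q^*)$. The space of forms of degree $n$ has dimension $(n+1)(n+2)^2(n+3)/12$.
\item[(R2)] (Gulliksen and Neg\aa rd \cite{gn}.) Suppose that $A$ has finitely many nodes in $\G$, and let $\mathcal J$ be the ideal sheaf of submaximal minors of $\varphi_A$. There is an exact sequence
\[
0\to\OO(-n)\to\cHom(Q^n,\OO^{2n})\to\cEnd_0\,\OO^{2n}\oplus\cEnd_0\,Q^n\to\cHom(\OO^{2n},Q^n)\to\mathcal J(n)\to0,
\]
where the subscript $0$ means trace zero and the last map is $\psi\mapsto\tr(\adj(\varphi_A)\psi)$.
\item[(R3)] (Ravindra and Srinivas \cite{rs}.) The divisor class group of a normal complex projective variety of dimension at least four restricts isomorphically to that of a general hyperplane section.
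\end{itemize}

\begin{lemma}\label{basic}
Let $n\ge3$ and let $A\in\M_n$ be generic.
\begin{itemize}
\item[$(a)$] $A$ has exactly $N$ nodes in $\G$. They are simple, lie in the chart, and are exactly the singular points of $X_A$. In particular, $X_A$ is normal and irreducible.
\item[$(b)$] $E_A$ contains no tensor of rank one. The kernels of $\varphi_A$ at distinct points intersect trivially.
\item[$(c)$] For $B\in\M_n$, the form $g_B:=\tr(\adj(\varphi_A)B)$ vanishes at every node. It is singular at a node $\lam$ if and only if $B[\lam]=0$.
\end{itemize}
\end{lemma}
\proof $(a)$ A general morphism $\OO^{2n}\to Q^n$ has the form $\varphi_AB_1$ with $B_1$ invertible. Since $Q$ is globally generated, Bertini's theorem shows that $\varphi_A$ is transversal to the strata of corank $1,2,3,\dots$, of codimensions $1,4,9,\dots$, and has no node outside the chart. It remains to count the nodes. Write $c(Q)=1+h+e$, where $h^4=2$ and $h^2e=e^2=1$. The Porteous formula \cite[Theorem 14.4]{fulton} gives
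\[
c_2(Q^n)^2-c_1(Q^n)c_3(Q^n)=\frac{n^2(n^2+1)}2-\frac{n^2(n^2-1)}3=N.
\]
$(b)$ The tensors of rank one form a projective variety of dimension $n+2$, while $E_A$ has codimension $2n>n+2$. A vector in the kernels at $L\ne L'$ lies in $(L\cap L')\otimes\C^n$, so it has rank at most one.

$(c)$ In suitable local frames, $\varphi_A=\diag(U,I)$, where the entries of the $2\times2$ matrix $U$ are local coordinates at $\lam$. Then $g_B$ has no constant term, and its linear term is $\tr(\adj(U)B[\lam])$.\eop

\section{Variation of the left eigenvalues of quaternionic matrices}\label{s3}
We estimate ranks by degenerating to block diagonal matrices. Let $A_0=\diag(A_1,\dots,A_r)$ with $A_i\in\M_{n_i}$, and let $s\in\{2,3\}$. Suppose that $A_i-\lam_0$ has corank one for $i\le s$ and is invertible for $i>s$. Suppose also that $f_{A_1},\dots,f_{A_s}$ have independent differentials at $\lam_0$, and let $Z$ be their common zero set. For $z\in Z$ near $\lam_0$, choose nonzero right and left null vectors $x_i(z)$ and $y_i(z)$ of $A_i-z$, holomorphic in $z$. For block matrices $B$ and $C$, put
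\[
b_{ij}(z):=y_i(z)B_{ij}x_j(z),\qquad c_{ij}(z):=y_i(z)C_{ij}x_j(z),\qquad 1\le i,j\le s.
\]

\begin{lemma}\label{deg}
Let $C$ have zero diagonal blocks, and let $M(\tau,z):=\diag(\tau)+(c_{ij}(z))$ on $\C^s\times Z$. Suppose that $M$ has corank two at $(\tau_0,\lam_0)$ and is transversal there to the matrices of corank two. Then, for small $\varepsilon\ne0$, the matrix $A_0+\varepsilon C$ has a simple node $\lam_\varepsilon\to\lam_0$. In suitable bases, $B[\lam_\varepsilon]$ tends to the map $\ker M(\tau_0,\lam_0)\to\coker M(\tau_0,\lam_0)$ induced by $(b_{ij}(\lam_0))$.
\end{lemma}
\proof Holomorphic row and column operations reduce $A_i-\lam$ to $\diag(t_i,I)$ for $i\le s$, where $t_i$ is a local equation of $X_{A_i}$. Complete $t=(t_1,\dots,t_s)$ to coordinates $(t,z)$. The Schur complement of the invertible part of $A_0+\varepsilon C-\lam$ is
\[
\diag(t)+\varepsilon(c_{ij}(z))+O(|\varepsilon|\,\|t\|+|\varepsilon|^2).
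\]
Substitute $t=\varepsilon\tau$ and divide by $\varepsilon$. The result is holomorphic in $(\tau,z,\varepsilon)$ and equals $M$ at $\varepsilon=0$, so the transversal point of corank two persists. The eliminated components of the null vectors are $O(\varepsilon)$. Hence the kernel tends to $\{\sum u_jx_j:M(\tau_0,\lam_0)u=0\}$, and likewise on the left.\eop

We first show that the nodes detect every infinitesimal change of the orbit.

\begin{theorem}\label{total}
Let $n\ge3$ and let $A\in\M_n$ be generic. Then $B[\lam]=0$ at all nodes if and only if $B=AT-TA$ for some $T\in M_n(\C)$. In particular, the set of all nodes has rank $d$.
\end{theorem}
\proof The commutators $AT-TA$ form a space of dimension $n^2-1$, and they satisfy the conditions because nodes are constant on orbits. By semicontinuity, it suffices to find a degeneration in which the limiting conditions on $B$ define a space of dimension at most $n^2-1$.

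Take $A_0=\diag(a_1,\dots,a_n)$ with general $a_i\in M_2(\C)$, and a general $C$ with zero diagonal blocks. Each $a_i$ is a simple node of $A_0$. It persists and gives the limiting condition $B_{ii}=0$.

Next, consider three indices, say $1,2,3$. We can identify $V$ with $\C^2\otimes\C^2$ so that the graph of $a_i$ is $\ell_i=e_i\otimes\C^2$, where $e_1,e_2,e_3$ are pairwise independent. The hyperplane sections $X_{a_1},X_{a_2},X_{a_3}$ meet transversally in the conic $\{\C^2\otimes z:z\in\PP^1\}$. On this conic, $x_j=e_j\otimes z$ and $y_i=e_i^\perp\otimes z^\perp$. The block $B_{ij}$ represents an arbitrary map $\ell_j\to V/\ell_i$. Thus, for $i\ne j$, the map $B_{ij}\mapsto b_{ij}$ is onto the binary quadratic forms in $z$. Its kernel is the line spanned by $a_i-a_j$.

In particular, the six $c_{ij}$ are general quadratic forms. The sextic $c_{12}c_{23}c_{31}-c_{21}c_{32}c_{13}$ therefore has six simple roots. They avoid the zeros of the $c_{ij}$, the other $X_{a_i}$, and the complement of the chart. Where all $c_{ij}\ne0$, the equations for $M$ to have rank one are the vanishing of this sextic together with
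\[
\tau_1=c_{12}c_{31}/c_{32},\qquad \tau_2=c_{23}c_{12}/c_{13},\qquad\tau_3=c_{31}c_{23}/c_{21}.
\]
So Lemma \ref{deg} applies at all six roots. The limiting condition at a root $z$ is that $(b_{ij}(z))$ is tangent at $M$ to the matrices of rank one, that is, $b_{ij}(z)=(\alpha_i+\beta_j)M_{ij}$ for some numbers $\alpha_i,\beta_j$. Since $b_{ii}=0$ and $M_{ii}\neq0$, we obtain
\begin{equation}\label{cob}
b_{ij}(z)=(\alpha_i-\alpha_j)c_{ij}(z).
\end{equation}
The quartic $b_{ij}c_{ji}+b_{ji}c_{ij}$ thus has six zeros and vanishes identically. As $c_{ij}$ and $c_{ji}$ are coprime, $b_{ij}=\gamma_{ij}c_{ij}$ for constants $\gamma_{ij}=-\gamma_{ji}$. This means that
\[
B_{ij}\in\gamma_{ij}C_{ij}+\C(a_i-a_j),
\]
so $\gamma_{ij}$ does not depend on the third index. By (\ref{cob}), $\gamma_{ij}+\gamma_{jl}+\gamma_{li}=0$ for all triples. Hence the $\gamma_{ij}$ depend on $n-1$ parameters, and $B$ lies in a space of dimension $(n-1)+n(n-1)=n^2-1$.\eop

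We do not control which nodes of a quaternionic matrix lie in $\H$. The next theorem makes this irrelevant.

\begin{theorem}\label{galois}
Let $n\ge12$ and let $A\in\M_n$ be generic. Then every permutation of the nodes of $A$ is induced by an automorphism of $\C$ fixing $\K(A)$.
\end{theorem}
\proof The Galois group equals the monodromy group \cite{harris}. We show that it is doubly transitive and contains a transposition.

Consider the tuples $(A,\lam_1,\lam_2,U_1,U_2)$, where $U_1,U_2\subset\C^{2n}$ are two-dimensional, $U_1\cap U_2=0$, and $(A-\lam_i)U_i=0$. They form an affine bundle over an irreducible base, hence an irreducible variety. By Lemma \ref{basic}, its fibre over a generic $A$ is the set of ordered pairs of distinct nodes. This proves double transitivity.

We claim that, outside a set of codimension at least two, $A$ has at most one nonsimple node in $\G$. The matrices with a point of corank at least three have codimension at least five. Those for which $E_A$ or its annihilator contains a tensor of rank one have codimension at least $n-2$. Discard these sets, and count the triples $(A,\lam_1,\lam_2)$ with distinct nonsimple nodes $\lam_1,\lam_2$. By the action of $GL(V)$, it suffices to count in the chart. The right kernels $U_1,U_2$ are independent, and so are the left kernels $Y_1,Y_2$. They satisfy
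\begin{equation}\label{compat}
Y_2(\lam_1-\lam_2)U_1=0,\qquad Y_1(\lam_1-\lam_2)U_2=0.
\end{equation}

Fix $\lam_1\ne\lam_2$ and choose bases of the four kernels. Write each right vector $x$ as an $n\times2$ matrix and each left vector $y$ as a $2\times n$ matrix. The bases then form matrices $U$ and $Y$ of sizes $n\times8$ and $8\times n$. The sixteen $2\times2$ blocks of $YU$ represent the functionals $h\mapsto yhx$ on $M_2(\C)$. Equations (\ref{compat}) impose one linear condition on each of eight blocks. Nonsimplicity imposes a determinant condition on each of the two remaining groups of four blocks. These conditions have codimension ten in $M_8(\C)$. The map $(Y,U)\mapsto YU$ is a submersion unless both factors have rank less than eight, which happens in codimension $2(n-7)\ge10$. So the conditions have codimension at least ten on the kernels as well. Given the nodes and the kernels, $A$ varies in dimension $(2n-4)^2$. The triples therefore have dimension at most
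\[
8+4(4n-4)-10+(2n-4)^2=4n^2-2,
\]
which proves the claim.

Finally, let $D=\diag(1,0)\in M_2(\C)$, and let $A_*$ be the direct sum of the companion matrix $\left[\begin{smallmatrix}0&I_2\\D&0\end{smallmatrix}\right]$ and $2I_{2n-4}$. Near $\lam=D$, the equations for a node of $A_*$ are $\lam^2=D$. They are locally equivalent to $\lam_{11}=1$, $\lam_{12}=\lam_{21}=0$, $\lam_{22}^2=0$. The variety of pairs consisting of a matrix and a node is smooth at points of corank two. Thus, near $(A_*,D)$, it is a double cover of $\M_n$ branched along a hypersurface. By the claim, all other nodes are simple at a general point of this hypersurface. Since $\G$ is compact, a small loop around the hypersurface at such a point induces a transposition.\eop

For $n\ge12$, the rank of $j$ distinct nodes of a generic matrix therefore depends only on $j$ and $n$. We denote it by $\rho(j)$, and define
\[
\kappa:=\min\{j:\rho(j)=d\}.
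\]
If $\rho(j+1)=\rho(j)$, then every node is algebraic over any $j$ given nodes, and so $\rho(j)=d$ by Theorem \ref{total}. Hence $\rho$ increases strictly until it reaches $d$. Since $\rho(j)\le4j$, we get
\begin{equation}\label{kap}
d/4\le\kappa\le j+d-\rho(j),\qquad 0\le j\le N.
\end{equation}

\begin{theorem}\label{indep}
Let $n\ge12$, $p:=\lfloor n/2\rfloor$ and $q:=\lceil n/2\rceil$. Then $\rho(j)=4j$ for $j\le3p^2-2$, and $\kappa\le3q^2+7$.
\end{theorem}
\proof Take $A_0=\diag(A_1,A_2)$, where $A_1$ and $A_2$ are independent generic matrices of sizes $n_1=p$ and $n_2=q$. Write $\varphi_a$ and $f_a$ for $\varphi_{A_a}$ and $f_{A_a}$. By Bertini's theorem, $Z:=X_{A_1}\cap X_{A_2}$ is a smooth complete intersection containing no node of $A_1$ or $A_2$. In particular, it is an irreducible surface. For $a,b\in\{1,2\}$, let $V_{ab}$ be the space of sections $y_aB_{ab}x_b$ of the line bundle $\mathcal L_{ab}$ on $Z$ whose fibres are $\mathrm{Hom}(\ker\varphi_b,\coker\varphi_a)$.

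{\bf Step 1:} $\dim V_{aa}=3n_a^2+1$. Let $b\ne a$, and suppose that $y_aBx_a=0$ on $Z$. Then the form $g_B$ associated with $A_a$ vanishes on $Z$. So $g_B=cf_a+lf_b$, where $c$ is a constant and $l$ is zero or has degree $n_a-n_b\le1$. The form $l$ vanishes at all nodes of $A_a$. These nodes span $\PP^5$, because $n_a\ge6$ and a matrix near a general diagonal one has nodes near its diagonal entries. Hence $l=0$, and $g_B$ is singular at all nodes of $A_a$. By Lemma \ref{basic}$(c)$ and Theorem \ref{total}, $B=A_aT-TA_a$. Conversely, these commutators give the zero section.

{\bf Step 2:} $\dim V_{ab}=3pq$ for $a\ne b$. Consider the complex
\[
0\to\cHom(Q^{n_b},\OO^{2n_a})\to\cHom(\OO^{2n_b},\OO^{2n_a})\oplus\cHom(Q^{n_b},Q^{n_a})\to\cHom(\OO^{2n_b},Q^{n_a})\to\mathcal L_{ab}\to0,
\]
with maps $\chi\mapsto(\chi\varphi_b,\varphi_a\chi)$ and $(\alpha,\beta)\mapsto\varphi_a\alpha-\beta\varphi_b$. Locally it is the sum of a split exact complex and the Koszul resolution of $\OO_Z$, so it is exact. By (R1), the kernel of $H^0(\cHom(\OO^{2n_b},Q^{n_a}))\to H^0(\mathcal L_{ab})$ has dimension $4pq+pq$. The source has dimension $8pq$, and the image is $V_{ab}$ by (\ref{const}). It also follows that $V_{ab}$ has no base points. The map to projective space defined by $V_{ab}$ determines the line spanned by $x_b$. By Lemma \ref{basic}$(b)$, its image is a surface.

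{\bf Step 3:} Choice of the nodes. Fix $j\le3pq-2$. Let $O\subset Z^j$ be the set of tuples of distinct points in the chart that impose $\min(j,\dim V_{ab})$ conditions on each of the four spaces $V_{ab}$. It is open and dense, since these are spaces of sections of line bundles on an irreducible variety. We find curves in the systems $V_{12}$ and $V_{21}$ that meet transversally at the points of a tuple in $O$.

Of these two systems, call first one whose curves have the larger degree, making either choice if the degrees agree. The pairs consisting of a curve in the first system and a tuple in $O$ lying on it form a variety of dimension $2j+(3pq-1-j)$. Its fibres over the curves have dimension at most $j$. So a general curve $Z_1$ of the first system carries a tuple in $O$. By Bertini's theorem, $Z_1$ is smooth and irreducible.

A curve of the second system that contains $Z_1$ must equal $Z_1$. Hence the second system cuts on $Z_1$ a system without base points of projective dimension at least $3pq-2\ge j$. The pairs consisting of a divisor of this system and a tuple in $O\cap Z_1^j$ contained in it have dimension at least that of the system, and the fibres over the divisors are finite. Thus a general divisor contains a tuple in $O$. A general divisor is also reduced, which gives the required transversality.

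{\bf Step 4:} Choose $C$ so that $c_{12}$ and $c_{21}$ define these two curves. Lemma \ref{deg} applies at the $j$ points, with $s=2$ and $\tau_0=0$. There $M=0$, so the four limiting conditions are $y_aB_{ab}x_b=0$. They involve four different blocks of $B$. By semicontinuity,
\[
\rho(j)\ge2j+\min(j,3p^2+1)+\min(j,3q^2+1),\qquad j\le3pq-2.
\]
This gives the first assertion. Taking $j=3pq-2$ in (\ref{kap}), we obtain $\kappa\le3q^2+7$ if $q=p$, and $\kappa\le3q^2+4$ if $q=p+1$.\eop

Quaternionic structure is preserved in these perturbations: a simple node in $\H$ stays in $\H$ when $A$ moves in $M_n(\H)$, and the real rank of the derivative equals its complex rank. This gives the following consequence.

\begin{corollary}
Let $n\ge12$, and let $\lam_1,\dots,\lam_j$ be distinct left eigenvalues of a generic $A\in M_n(\H)$, where $j\le3\lfloor n/2\rfloor^2-2$. Then any quaternions sufficiently close to $\lam_1,\dots,\lam_j$ are simultaneously left eigenvalues of a quaternionic matrix close to $A$.
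\end{corollary}

\section{Recovery of a matrix from its left characteristic polynomial}\label{s4}
The following lemma allows us to compare a generic matrix with an arbitrary one.

\begin{lemma}\label{gen}
Let $n\ge3$ and $B\in M_n(\H)$. Let $\Sigma\subset M_2(\C)$ be a finite set with $\trdeg\K(\Sigma)=d$. Suppose that $\Sigma$ is algebraic over $\K(WBW^{-1})$ for every $W\in GL_n(\R)$. Then $B$ is real similar to a generic matrix.
\end{lemma}
\proof Choose a real $W$ with entries algebraically independent over $\K(B)$, and put $B':=WBW^{-1}$. Let $z$ be the dimension of $\{T\in M_n(\C):TB'=B'T\}$. The transcendence degree of $B'$ over $\K(B,\Sigma)$ is the dimension $n^2-z$ of the orbit. Therefore
\[
\trdeg\K(B')=\trdeg\K(B',\Sigma)\ge d+n^2-z.
\]
It suffices to show that $z=1$. Otherwise, a generic element $T$ of this centralizer is not scalar, and $\trdeg\K(B',T)\ge d+n^2=4n^2+1$. The centralizer of $T$ in $M_n(\C)$ has dimension $c\le n^2-2n+2$. Counting eigenvalues and the conjugacy class gives $\trdeg\K(T)\le n+n^2-c$. Also, $B'$ lies in a space of dimension $4c$ defined over $\K(T)$. Hence $\trdeg\K(B',T)\le n^2+n+3c\le4n^2-5n+6$, a contradiction.\eop

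\begin{theorem}\label{torelli}
Let $n\ge3$, let $A\in M_n(\H)$ be generic, and let $B\in M_n(\H)$. If $f_B(\lam)=f_A(\lam)$ for all $\lam\in\H$, then $B$ is real similar to $A$.
\end{theorem}
\proof Since $\H$ is Zariski dense in $M_2(\C)$, we have $X_B=X_A=:X$. The nodes of $A$ are the finitely many singular points of $X$, so they are algebraic over every $\K(WBW^{-1})$. By Theorem \ref{total} and Lemma \ref{gen}, we may assume that $B$ is generic.

We first compute the class group of $X$. Let $\mathcal Z\subset\PP(V\otimes\C^n)$ be the variety of tensors of rank at most two. It is normal, of dimension $2n+3$. The bundle of lines in $S^n$ maps onto $\mathcal Z$, isomorphically outside a subset of codimension $n-1\ge2$. So the class group of $\mathcal Z$ is freely generated by the class $h$ coming from $\G$ and the hyperplane class $\xi$. By repeated use of (R3), the same holds for the threefold $\mathcal Z\cap\PP(E_A)$. By Lemma \ref{basic}, this threefold maps onto $X$, and the map is an isomorphism apart from one line over each node. Thus
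\[
\mathrm{Cl}(X)=\mathbb Zh\oplus\mathbb Z\xi_A,
\]
where $\xi_A$ is the class of the dual of the kernel line bundle of $\varphi_A$ on the smooth locus of $X$. The same holds with $\xi_B$. Hence $\xi_B\in\pm\xi_A+\mathbb Zh$.

Let $F_A$ be the cokernel of the transpose of $\varphi_A$, and let $F_A':=\coker\varphi_A$. They have resolutions
\begin{equation}\label{res}
0\to(Q^*)^n\to\OO^{2n}\to F_A\to0,\qquad 0\to S^n\to\OO^{2n}\to F_A'\to0.
\end{equation}
In the second, the middle term is $\big((V\otimes\C^n)/E_A\big)\otimes\OO$. Both sheaves are Cohen--Macaulay on $X$ and invertible on its smooth locus, so they are reflexive of rank one. The class of $F_A$ is $\xi_A$, and the adjugate of $\varphi_A$ shows that the class of $F_A'$ is $nh-\xi_A$. Consequently, $F_B$ is a twist of $F_A$ or of $F_A'$.

By (R1), each of $F_A,F_A',F_B$ has sections, while its twist by $\OO(-1)$ has none. So the twist is trivial. Again by (R1), the surjections in (\ref{res}) are the evaluation maps on global sections. An isomorphism $F_B\cong F_A'$ would therefore give $(Q^*)^n\cong S^n$, which is impossible because the second Chern classes differ. Hence $F_B\cong F_A$, and their resolutions are isomorphic. As $\Aut(Q^n)=GL_n(\C)$, there are $T\in GL_n(\C)$ and $P\in GL_{2n}(\C)$ with
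\[
(B-\lam)P=T(A-\lam)\quad\mbox{for all }\lam .
\]
Comparing coefficients gives $P=T$ and $B=TAT^{-1}$.\eop

The polynomial, in turn, can be recovered from about half of the nodes.

\begin{proposition}\label{half}
Let $n\ge12$ and let $A\in\M_n$ be generic. A form of degree $n$ that is singular at $(n+1)(n+2)^2(n+3)/12$ or more nodes of $A$ is a constant multiple of $f_A$.
\end{proposition}
\proof List the nodes, beginning with the given ones, and let $R_j$ be the space of forms of degree $n$ singular at the first $j$. If $R_j=R_{j+1}$, then Theorem \ref{galois} shows that every form in $R_j$ is singular at every node. The dimension can drop at most $\dim R_0$ times. By (R1), our form $g$ is therefore singular at all nodes.

The nodes are simple, so $\mathcal J$ in (R2) is their reduced ideal sheaf. By (R1), we have $H^1(\OO)=H^1(\cEnd\,Q)=H^2(Q^*)=H^3(\OO(-n))=0$. Hence the last map in (R2) is surjective on global sections. With (\ref{const}), this gives $g=cf_A+g_B$ for some $c\in\C$ and $B\in\M_n$. By Lemma \ref{basic}$(c)$ and Theorem \ref{total}, $B=AT-TA=\varphi_AT-T\varphi_A$. Thus $g_B=0$.\eop

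\section{Recovery of a matrix from its left eigenvalues}\label{s5}
Proposition \ref{half} needs about $n^4/12$ nodes, and we have only about $3n^2/4$. The following lemma, proved in the Appendix, bridges the gap.

\begin{lemma}\label{group}
There are absolute constants $\delta>0$ and $m_0$ with the following property. Let $G$ be a permutation group on a finite set, and let $\Omega$ be a $G$-orbit of subsets of size $m\ge m_0$, with $|\Omega|\le2^{\delta m}$. Suppose that the stabilizer of each member of $\Omega$ induces the full symmetric group on it. Then two members of $\Omega$ with at least two common points have at least $3m/4$ common points.
\end{lemma}

We prove parts $(b)$ and $(c)$ of Theorem \ref{main} in a stronger form.

\begin{theorem}\label{strong}
Let $n\ge12$, let $A\in M_n(\H)$ be generic, and let $\Sigma\subseteq\Lam_l(A)$. Consider the matrices $B\in M_n(\H)$ such that every point of $\Sigma$ is an isolated point of $\Lam_l(B)$. If $|\Sigma|\ge\kappa$, they form at most $(2n)^{4n^2}$ real similarity classes. If $|\Sigma|\ge\kappa+2$ and $n$ is at least an absolute constant $n_0$, they are all real similar to $A$.
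\end{theorem}
\proof Fix $\Sigma_0\subseteq\Sigma$ with $|\Sigma_0|=\kappa$, so that $\trdeg\K(\Sigma_0)=d$. By the Tarski--Seidenberg theorem, the isolated points of a real algebraic set are algebraic over its field of definition. Lemma \ref{gen} shows that each $B$ under consideration is real similar to a generic matrix. So we may assume that $B$ is generic.

Let $\mathcal Y\subset\M_n$ be the set of matrices having every point of $\Sigma_0$ as a node. It is defined by minors of degree less than $2n$. By B\'ezout's inequality, it has at most $(2n)^{4n^2}$ irreducible components. Let $A'\in\mathcal Y$ be a generic matrix. Near $A'$, the set $\mathcal Y$ is a fibre of the map given by $\kappa$ simple nodes, and this map has constant rank $d$. So $\mathcal Y$ is smooth of dimension $n^2-1$ at $A'$, and the closure of the orbit of $A'$ is a component of $\mathcal Y$. Distinct orbits have distinct closures. Thus the generic matrices in $\mathcal Y$ lie in at most $(2n)^{4n^2}$ orbits, which proves the first assertion.

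Write $\Gamma(A')$ for the set of nodes of $A'$, and put
\[
\Omega:=\{\Gamma(A')\setminus\Sigma_0:A'\in\mathcal Y\mbox{ is a generic matrix}\}.
\]
This family has at most $(2n)^{4n^2}$ members, each of size $m:=N-\kappa$. The group $\Aut(\C/\K(\Sigma_0))$ permutes them, and induces a permutation group $G$ on their finite union.

The action on $\Omega$ is transitive. Indeed, some automorphism over $\K$ sends $A$ to $A'$. By Theorem \ref{galois}, we can follow it by an automorphism over $\K(A')$ so that the composite fixes $\Sigma_0$ pointwise. The same theorem shows that the stabilizer of a member induces the full symmetric group on it.

Since $m\sim n^4/6$, for all large $n$ we have
\[
m\ge m_0,\qquad(2n)^{4n^2}\le2^{\delta m},\qquad\frac{3m}4\ge\frac{(n+1)(n+2)^2(n+3)}{12}.
\]
If $|\Sigma|\ge\kappa+2$, the members of $\Omega$ belonging to $A$ and $B$ have two common points. By Lemma \ref{group}, $A$ and $B$ have at least $3m/4$ common nodes, and $f_B$ is singular at each of them. Proposition \ref{half} shows that $f_B$ is a multiple of $f_A$. Both have leading part $(\det\lam)^n$, so $f_B=f_A$. Now Theorem \ref{torelli} applies.\eop

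{\it Proof of Theorem \ref{main}}. The bounds on $\kappa$ come from (\ref{kap}) and Theorem \ref{indep}. Parts $(b)$ and $(c)$ follow from Theorem \ref{strong} with $\Sigma=\Lam_l(A)$.

Let $k<\kappa$. Under a small perturbation of $A$ in $M_n(\H)$, all $N$ nodes persist and no others appear. Those in $\H$ stay in $\H$, and the others stay outside. The left spectrum near $A$ is thus given by a real analytic map to $\H^k$ of constant rank $\rho(k)<d$. Its fibre through $A$ is a manifold of dimension $4n^2-\rho(k)>n^2-1$ contained in $\mathcal I(A)$. It cannot be covered by countably many real similarity classes, since each has dimension at most $n^2-1$.\eop

The following examples show that both sides of the threshold occur.

\begin{exam}\label{few}{\rm
A diagonal quaternionic matrix with distinct diagonal entries has exactly $n$ left eigenvalues, and they are simple nodes. By Gerschgorin's theorem \cite{zhang} and the implicit function theorem, every nearby matrix has exactly $n$ left eigenvalues. For $n\ge12$, part $(a)$ of Theorem \ref{main} applies to the generic matrices in this neighbourhood.}
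\end{exam}

\begin{exam}\label{many}{\rm
We use the standard linearization of a polynomial equation by auxiliary variables. Let $r:=\lfloor n/16\rfloor\ge1$, and let $g(t)=1+g_1t+\dots+g_rt^r$ have $r$ distinct real roots. Put $(e_0,e_1,e_2,e_3):=(1,{\bf i},{\bf j},{\bf k})$ and $\sigma:=e_0+e_1+e_2+e_3$, and write $\mu=\sum\mu_ae_a\in\H$. Take $16r$ quaternionic variables $x_{a,s,b}$, where $0\le a,b\le3$ and $1\le s\le r$. Define the linear forms
\[
v_{a,s}:=\frac14\sum_{b}\overline{e_b}\,\overline{e_a}\,x_{a,s,b},\qquad v:=-\sigma^{-1}\sum_{a}\sum_{s=1}^rg_se_av_{a,s},\qquad v_{a,0}:=v.
\]
The system $x_{a,s,b}=\mu e_bv_{a,s-1}$ has the form $x=\mu Ax$. Here $A=A_0+uw$, where $A_0$ is strictly triangular, $u$ is a column, and $w$ is the row with $wx=v$. Since $\sum_b\overline{e_b}\,q\,e_b=4\Re(q)$, the system gives $v_{a,s}=\mu_a^sv$. Hence $I-\mu A$ is singular exactly at the zeros of
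\[
1-w(I-\mu A_0)^{-1}\mu u=\sigma^{-1}\sum_ag(\mu_a)e_a .
\]
This map $\R^4\to\R^4$ has $r^4$ zeros. They are nonzero and have invertible Jacobians, and their inverses are left eigenvalues of $A$.

Pad $A$ with zeros to size $n$. A small perturbation of $A$ can be absorbed into $A_0$, and the $r^4$ zeros persist by the implicit function theorem. Thus all matrices in a nonempty open subset of $M_n(\H)$ have at least $\lfloor n/16\rfloor^4$ left eigenvalues. For $n\ge256$, this number is at least $3\lceil n/2\rceil^2+9\ge\kappa+2$.}
\end{exam}

\section{Conclusion}\label{s6}
For large $n$, whether a generic quaternionic matrix is determined by its left spectrum is decided by the number of its left eigenvalues, apart from the two values $\kappa$ and $\kappa+1$. The threshold is $3n^2/4+O(n)$, and it is $3n^2/4+O(1)$ for even $n$. From $\kappa+2$ on, real similarity is the only way to replace the matrix by another of the same size with the same left spectrum. We have not determined the exact value of $\kappa$, settled uniqueness at $\kappa$ and $\kappa+1$, or computed $n_0$.

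\appendix
\section{Appendix}
We prove Lemma \ref{group}. A permutation group is called a \emph{giant} if it contains the alternating group. We use the following results.
\begin{itemize}
\item[(P1)] (\cite[Theorem 5.2A]{dm}.) Let $M$ be large and $1\le r\le M/8$. A subgroup of $\Alt(M)$ of index less than $\binom Mr$ preserves a set of fewer than $r$ points and contains the alternating group of its complement.
\item[(P2)] (Babai's Unaffected Stabilizer Theorem \cite{babai}.) Let $P$ be a permutation group of degree $\nu$, and let $\theta:P\to\Alt(M)$ be an epimorphism with $M>\max(8,2+\log_2\nu)$. Let $U$ be the set of points $x$ with $\theta(P_x)=\Alt(M)$. Then the pointwise stabilizer of $U$ also maps onto $\Alt(M)$.
\item[(P3)] There is $c>0$ such that, for large $m$, a nonalternating finite simple group having $\Alt(m)$ as a section has no proper subgroup of index less than $2^{cm}$. Indeed, by the classification and \cite[Proposition 16.4.10]{ls}, such a group is classical and its natural module has dimension at least a constant multiple of $m$. Its minimal degree is exponential in that dimension \cite[Table 5.2.A]{kl}.
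\end{itemize}

{\it Proof of Lemma \ref{group}}. Fix $\delta<\min(c,1/8)$ and let $m$ be large. Call the members of $\Omega$ blocks. We may assume that every point lies in a block. Then $G$ acts faithfully on the set of all points and blocks, whose size is $\nu\le(m+1)2^{\delta m}$. Subscripts denote stabilizers in this action. We repeatedly use that a normal subgroup of a giant of large degree is trivial or a giant. Fix a block $b$.

{\bf Step 1:} An alternating quotient. For every normal subgroup $H$ of $G$, the group $H_{b'}$ acts on the block $b'$ trivially or as a giant, and the alternative is the same for all blocks. Choose consecutive terms $H'<H$ of a chief series of $G$ such that $H'_b$ acts trivially and $H_b$ acts as a giant. Write $H/H'=T^s$ with $T$ simple. Then $\Alt(m)$ is a section of $T^s$, and hence of $T$.

A minimal subgroup of $H$ mapping onto a given factor $T$ moves some point. The stabilizer of that point in this subgroup maps to a proper subgroup of $T$ of index at most $\nu$. By (P3), $T=\Alt(M)$ with $M\ge m$.

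Let $\theta_1,\dots,\theta_s:H\to\Alt(M)$ be the projections. If all the groups $H_b\cap\ker\theta_i$ acted on $b$ as giants, so would their iterated commutator, which lies in $H'_b$. Therefore there is a projection $\theta$ such that
\begin{equation}\label{triv}
H_b\cap\ker\theta\ \mbox{ acts trivially on } b.
\end{equation}

{\bf Step 2:} Supports. Let $x$ be a point or a block. The group $\theta(H_x)$ has index at most $\nu<\binom M{\lfloor m/8\rfloor}$. By (P1), it preserves a set $J(x)\subset\{1,\dots,M\}$ with $|J(x)|<m/8$, and it contains the alternating group of the complement. This complement is its largest orbit, so $J(x)$ is unique and $J(gx)=\theta(g)J(x)$ for $g\in H$.

Given $x$ and $y$, let $\Delta$ be the complement of $J(x)\cup J(y)$. Then $|\Delta|\ge3m/4$. In the group $\theta^{-1}(\Alt(\Delta))$, the stabilizers of $x$ and of $y$ both map onto $\Alt(\Delta)$. By (P2),
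\begin{equation}\label{union}
\theta(H_x\cap H_y)\supseteq\Alt(\Delta).
\end{equation}

{\bf Step 3:} For every block $b'$, the set $J(x)\cap J(b')$ is the same for all $x\in b'$. Let $P(b')$ consist of those $g\in H_{b'}$ for which $\theta(g)$ fixes $J(b')$ pointwise. It is normal in $H_{b'}$, of index at most $|J(b')|!<m!/2$. So it acts on $b'$ nontrivially, and hence transitively. The assertion follows from the equivariance of $J$.

{\bf Step 4:} The map $x\mapsto J(x)$ is injective on $b$. Since $H_b$ is primitive on $b$, this map is injective or constant. Suppose that it is constant, and let $x\in b$. Then $J(x)$ is invariant under $\theta(H_b)$, and so $J(x)\subseteq J(b)$. By (\ref{union}), $\theta(P(b))\subseteq\theta(H_b\cap H_x)$. With (\ref{triv}), this shows that $P(b)$ fixes $x$, contrary to its transitivity.

{\bf Step 5:} Let $x\ne y$ lie in $b\cap b'$, and let $\Delta$ be the complement of $J(b)\cup J(b')$. The sets $J(x)$ and $J(y)$ differ by Step 4, but agree outside $\Delta$ by Step 3. So one of them, say $J(x)$, meets $\Delta$ in a nonempty proper subset. By (\ref{union}), this subset has at least $|\Delta|\ge3m/4$ images under $H_b\cap H_{b'}$. Hence $x$ has at least $3m/4$ images under that group, and they all lie in $b\cap b'$.\eop

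\end{document}
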